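\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\smallskip}
\allowdisplaybreaks

\title[Admissible Optimal Strategies for G-Utility Maximization]{Admissible Optimal Strategies for G-Utility Maximization: Existence and a Characterization of Log and Power Utility}
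\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when G-utility maximization has a solution in Peng's space $M_G^2$, the usual class of admissible strategies under G-expectation. The market has finitely many assets with bounded path-dependent coefficients in $M_G^2$, nondegenerate volatility, and a closed convex portfolio constraint. For log utility and for every power utility we prove that an optimal strategy exists in $M_G^2$. In the log case we also give a sharp bound for the distance from any strategy to the optimal ones. Conversely, suppose that the variance ranges over a nontrivial interval. For every other $C^2$ utility with negative second derivative and Inada's conditions, we construct a one-stock market of the same kind with no optimal strategy in $M_G^2$. As an application, explicit admissible optimal strategies are obtained in a stochastic interest model with constant coefficients. For log utility they converge under each prior to the strategy of Chen, Song, Wang and Yuan, which is itself not admissible under volatility uncertainty.

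\medskip\noindent{\bf Keywords:} G-Expectation, G-Martingale, G-Utility, Admissible Strategy.

\noindent{\bf JEL Classification:} D81, G11.
\end{abstract}

\maketitle

\section{Introduction}

An investor who knows the law of asset prices faces risk, while one who knows only a family of possible laws faces uncertainty. The max-min expected utility of Gilboa and Schmeidler \cite{GS} is the standard criterion in the second situation. When volatility is uncertain, no single probability dominates the family. Peng's G-expectation \cite{Pe19} supplies a stochastic calculus that is valid under all the laws at once. Its integrands form the space $M_G^2$. They are the strategies that can be approximated, uniformly over the priors, by rules which rebalance finitely often and depend continuously on finitely many observations.

Utility maximization under volatility uncertainty has been studied along two routes. The first is convex duality. Denis and Kervarec \cite{DK} obtained a duality theorem and a least favorable prior for bounded utilities. Bartl, Kupper and Neufeld \cite{BKN} treated unbounded utilities, and Criens and Niemann \cite{CN} treated path-dependent uncertainty. The optimizers in the last two papers belong to a class enlarged by medial limits, whose existence is an additional set-theoretic assumption.

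The second route is verification. Matoussi, Possama\"i and Zhou \cite{MPZ} solved the log, power and exponential problems with random drift by second order BSDEs. Their optimal strategies are progressively measurable, and are expressed through the instantaneous variance $a_t=\dif\qv{B}_t/\dif t$. For uncertainty sets that do not vary with time or path, Neufeld and Nutz \cite{NN} found optimal constant proportions for log and power utility. Kim and Wong \cite{KW} recently covered a wide class of objectives for such sets, again by strategies that depend on $a_t$.

In the G-framework, Chen, Song, Wang and Yuan \cite{CSWY} proposed a G-martingale approach. Their main result \cite[Theorem 4.2]{CSWY} concerns log utility and one stock with $\dif S_t=S_t(\mu\,\dif t+\sigma\,\dif B_t+c\,\dif\qv{B}_t)$. It gives the optimal strategy
\begin{equation}\label{old}
\frac{(\mu-r)\rho_t+c}{\sigma^2},\qquad \rho_t=1/a_t,
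\end{equation}
and they extend the formula to random coefficients and to a stochastic interest model. This strategy is indeed optimal among measurable ones. However, when $\mu\neq r$ and volatility is uncertain, it belongs neither to $M_G^2$ nor to the slightly larger admissible class of \cite{CSWY}; see Remark \ref{rem}. For random coefficients, none of the results above provides an optimizer in $M_G^2$, and maximum principles such as \cite{HJ,LH} start from a given optimal control. The direct method is not available either. We shall see that a bounded sequence of optimal strategies can converge under every prior to a process outside $M_G^2$.

This paper determines the utilities for which an admissible optimal strategy always exists. There are three contributions.

First, for log utility and every power utility, an optimal strategy exists in $M_G^2$ (Theorem \ref{main}). The market may be incomplete and may have several assets and a closed convex constraint. We assume that the coefficients are bounded elements of $M_G^2$ and that the volatility is nondegenerate. No medial limits are used. For log utility, an $\varepsilon$-optimal strategy lies within $\sqrt{2\varepsilon}$ of the optimal set in a natural norm, and the constant is sharp.

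Second, these are the only such utilities among $C^2$ functions with $U''<0$ and Inada's conditions. For any other one, existence in $M_G^2$ already fails in a one-stock market, as soon as the variance ranges over a nontrivial interval (Theorem \ref{neg}).

Third, for one stock and one bond with constant coefficients, we give explicit admissible optimal strategies for log and power utility. They converge under every prior to \eqref{old} or to its counterpart for power utility and stochastic interest (Theorem \ref{expl}).

The existence proof rests on a switching argument. The G-martingale decomposition turns a bound on G-utility into a pathwise inequality. To improve a nearly optimal strategy, one follows a better measurable strategy until it has gained the missing amount along the path, and then switches back. This changes the strategy only slightly under every prior. A minimax argument restores admissibility, and iteration gives a Cauchy sequence in $M_G^2$. The quadratic generator and the BMO estimate that we use come from the BSDE method of Hu, Imkeller and M\"uller \cite{HIM} and its robust version \cite{MPZ}. Minimax arguments over the compact set of priors appear in \cite{DK,HJ,BKN}.

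Section 2 collects preliminaries. Section 3 formulates the problem and gives a G-martingale condition. Section 4 proves existence, and Section 5 proves the converse. Section 6 treats the stochastic interest model, and Section 7 concludes.

\section{Preliminaries}

Let $B$ be the canonical process on $\Omega=C_0([0,T];\mR^d)$. Let $\Sigma$ be a nonempty compact convex set of positive definite matrices, and $G(A)=\frac12\max_{a\in\Sigma}\operatorname{tr}(aA)$. Denote by $\cP$ the set of laws under which $B$ is a martingale and $\qv{B}$ is absolutely continuous with density in $\Sigma$. This set is convex and weakly compact, and it represents the G-expectation \cite{DHP,DNS}:
\[
\mE[\xi]=\sup_{P\in\cP}E_P[\xi],\qquad \cE[\xi]:=-\mE[-\xi]=\inf_{P\in\cP}E_P[\xi].
\]
A property holds quasi-surely (q.s.) if it holds $P$-a.s.\ for every $P\in\cP$. The filtration $(\cF_t)$ is the right-continuous canonical one, completed by the sets that are null under every prior. We fix a $\Sigma$-valued progressive version $a$ of the density of $\qv{B}$ and write $|z|_a^2=z^\top a_tz$. For a process $h$, put
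\[
\|h\|_{q,P}=\Big(E_P\Big[\Big(\int_0^T|h_t|^2\dif t\Big)^{q/2}\Big]\Big)^{1/q},\qquad \|h\|_q=\sup_{P\in\cP}\|h\|_{q,P}.
\]

The space $L_G^q(\Omega_t)$ is the completion under $\mE[|\cdot|^q]^{1/q}$ of the bounded Lipschitz functions of finitely many values of $B$ up to time $t$. The space $M_G^2$ is the completion under $\|\cdot\|_2$ of the adapted step processes with such coefficients. We use the following facts from \cite{DHP,HWZ,Pe19}.
\begin{itemize}
\item For $\xi\in L_G^1(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is continuous on $\cP$.
\item A quasi-continuous random variable with finite $\mE$-moments of all orders belongs to every $L_G^q$.
\item A bounded continuous function of finitely many elements of $M_G^2$ belongs to $M_G^2$.
\end{itemize}
The next theorem is due to Soner, Touzi and Zhang \cite{STZ} and Song \cite{So11}. In this form it is the zero-generator case of the result recalled in \cite[Theorem 2.13]{HJPS}, applied to $-\xi$.

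\begin{theorem}[G-martingale decomposition]\label{dec}
Let $\xi\in L_G^q(\Omega_T)$ with $q>2$, and $Y_t=\cE_t[\xi]:=-\mE_t[-\xi]$. Then $\mE[\sup_tY_t^2]<\infty$ and
\[
Y_t=\cE[\xi]+\int_0^tZ_s\,\dif B_s+K_t,\qquad t\in[0,T],\quad q.s.,
\]
where $Z\in M_G^2$, and $K$ is continuous and nondecreasing with $K_0=0$.
\end{theorem}

Two auxiliary lemmas are needed. The first is a form of the minimax theorem.

\begin{lemma}\label{mix}
Let $\mathcal A$ be a set, and let $F_1,\dots,F_k:\mathcal A\times\cP\to\mR$ be continuous and affine in $P$. Suppose that for all $P_1,\dots,P_k\in\cP$ some $\pi\in\mathcal A$ satisfies $F_l(\pi,P_l)>0$ for every $l$. Then there are $\pi^1,\dots,\pi^n\in\mathcal A$ and a probability vector $(w_i)$ such that $\sum_iw_iF_l(\pi^i,P)>0$ for all $l$ and all $P\in\cP$.
\end{lemma}

\begin{proof}
By compactness of $\cP^k$, finitely many elements $\pi^1,\dots,\pi^n$ suffice in the hypothesis. The sets $\{(F_l(\pi^i,P))_{i\le n}:P\in\cP\}$, $l\le k$, are compact and convex. A point in the convex hull of their union has the form $\sum_lt_l(F_l(\pi^i,P_l))_{i\le n}$, so it has a positive coordinate. Strict separation of this hull from $(-\infty,0]^n$ gives $(w_i)$.
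\end{proof}

\begin{lemma}\label{small}
Given $\kappa,k,N,\delta>0$, there is $\varepsilon>0$ with the following property. Let $P\in\cP$, and let $\Delta_t=\int_0^t\alpha_s\dif s+\int_0^t\eta_s\dif B_s$ be an It\^o process under $P$. Suppose that for progressive $h$ and $\theta\ge0$,
\[
\alpha\ge\kappa|h|^2-k|\eta|_a^2-\theta|\eta|_a,\qquad \|\theta\|_{2,P}\le N,\quad \|h\|_{4,P}\le N,\quad E_P\Big[\sup_t\Delta_t\Big]\le\varepsilon.
\]
Then $\|h\|_{2,P}\le\delta$.
\end{lemma}

\begin{proof}
Put $r=\sqrt\varepsilon$, and let $\tau$ be the first time at which $\Delta$ reaches $r$. Then $P(\tau\le T)\le r$. The function $\varphi(s)=(1-e^{-2ks})^{1/2}$, $s>0$, satisfies
\[
\varphi'=k(1-\varphi^2)/\varphi,\qquad \varphi''=-2k\varphi'-(\varphi')^2/\varphi .
\]
Evaluate $\varphi$ and its derivatives at $2r-\Delta_t$. Up to time $\tau$, the drift of $\varphi$ is at most
\[
-\kappa\varphi'|h|^2+\theta\varphi'|\eta|_a-\frac{(\varphi')^2|\eta|_a^2}{2\varphi}\le-\kappa\varphi'|h|^2+\frac12\theta^2\varphi .
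\]
Let $D_t=\exp(-\frac12\int_0^t\theta_s^2\dif s)$. It follows that $D_t\varphi+\kappa\int_0^tD_s\varphi'|h_s|^2\dif s$, stopped at $\tau$, is a nonnegative supermartingale. It starts from $\varphi(2r)\le2\sqrt{kr}$.

By the maximal inequality and Markov's inequality, outside an event of probability at most
\[
\gamma(r)=r+2\sqrt k\,r^{1/4}+4N^2/\ln(1/r)
\]
we have $\tau>T$, $D_T\ge r^{1/8}$, and the supermartingale stays below $r^{1/4}$. There $\varphi\le r^{1/8}\le\frac12$ for small $r$. Hence $\varphi'\ge k$ and $\kappa k\int_0^T|h_t|^2\dif t\le r^{1/8}$. By the Cauchy--Schwarz inequality,
\[
\|h\|_{2,P}^2\le r^{1/8}/(\kappa k)+N^2\gamma(r)^{1/2},
\]
which tends to zero with $r$.
\end{proof}

\section{Problem Formulation and a G-Martingale Condition}

The market has $m$ assets with prices
\[
\dif S^i_t=S^i_t\big(b^i_t\,\dif t+\operatorname{tr}(c^i_t\,\dif\qv{B}_t)+\sigma^i_t\,\dif B_t\big),\qquad i=1,\dots,m.
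\]
Let $\sigma$ be the $m\times d$ matrix with rows $\sigma^i$, and $\beta^i_t=b^i_t+\operatorname{tr}(c^i_ta_t)$. The proportions of wealth held in the assets lie in a nonempty closed convex set $\cC\subset\mR^m$, and any remainder earns no interest. We assume throughout:

\medskip
\noindent{\bf (A)} The entries of $b,c,\sigma$ are bounded elements of $M_G^2$. There is $\kappa_0>0$ such that $|\sigma_t^\top(x-x')|\ge\kappa_0|x-x'|$ for all $x,x'\in\cC$ and all $(t,\omega)$.
\medskip

The discounted market of \cite[Section 3]{CSWY} is the case $m=d=1$, $b=\mu-r$, $\cC=\mR$.

\begin{definition}
A strategy is \emph{admissible} if it is a $\cC$-valued element of $M_G^2$. The set of admissible strategies is $\Pi$, and $\Pi_b$ is the set of bounded ones. For $P\in\cP$, the set $\Pi(P)$ consists of all $\cC$-valued progressive processes $\pi$ with $\|\pi\|_{2,P}<\infty$.
\end{definition}

With initial capital $x_0>0$, the wealth is $X^\pi=x_0\exp(L^\pi)$, where
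\[
L_t^\pi=\int_0^t\Big(\pi_s\cdot\beta_s-\frac12|\sigma_s^\top\pi_s|_a^2\Big)\dif s+\int_0^t\sigma_s^\top\pi_s\,\dif B_s .
\]
The G-utility maximization problem is
\begin{equation}\label{op}
\max_{\pi\in\Pi}\cE[U(X^\pi_T)].
\end{equation}

Except in Section 5, we fix $p<1$ and take $U=U_p$, where $U_p(x)=x^p/p$ for $p\ne0$ and $U_0(x)=\ln x$. Put $u(l)=U_p(e^l)$ and define
\[
J_P(\pi)=u^{-1}\big(E_P[u(L_T^\pi)]\big),\qquad J(\pi)=\inf_{P\in\cP}J_P(\pi),\qquad j^*=\sup_{\pi\in\Pi_b}J(\pi).
\]
Problem \eqref{op} amounts to maximizing $J$ over $\Pi$. The letter $C$ denotes constants that depend only on $p$, $T$, $\Sigma$, $\cC$ and the constants in (A). We also fix a point $x^\circ\in\cC$.

\begin{remark}\label{rem}
In \cite{CSWY}, $\Sigma=[\underline v,\overline v]$, and strategies belong to the space $M^2_{\tilde G}$ built on a pair $(B,\tilde B)$. The covariance density of this pair lies in the convex hull of the matrices $\left(\begin{smallmatrix}v&1\\1&1/v\end{smallmatrix}\right)$, $v\in\Sigma$. The $B$-marginals of the corresponding priors belong to $\cP$. For $P\in\cP$, the law $\tilde P$ of $(B,\int\rho\,\dif B)$ is one of these priors. Thus $M_G^2\subset M^2_{\tilde G}$ with the same objective, and under $\tilde P$ a strategy in $M^2_{\tilde G}$ is an element of $\Pi(P)$. The optimal strategy of Theorem \ref{main}(1) will therefore be optimal in $M^2_{\tilde G}$ as well.

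If $\underline v<\overline v$, no element $\rho'\in M^2_{\tilde G}$ equals $\rho$ under every $\tilde P$. Otherwise $\xi=\tilde B_T-\int_0^T\rho'\,\dif B\in L^2_{\tilde G}$ vanishes under every $\tilde P$. Let the variance alternate faster and faster between $\underline v$ and $\overline v$. The laws $\tilde P$ converge to that of a Brownian motion with nonsingular covariance. By continuity of $E[\xi^2]$ in the prior, $\xi=0$ under this law too, which is impossible. Hence \eqref{old} is not admissible when $\mu\ne r$. For $M_G^2$ this obstruction goes back to Song \cite{So12}.
\end{remark}

For $x\in\cC$ and $\zeta\in\mR^d$, set
\[
g_t(x,\zeta)=x\cdot\beta_t-\frac12|\sigma_t^\top x|_a^2+\frac p2|\sigma_t^\top x+\zeta|_a^2 .
\]
Since $p<1$, assumption (A) gives
\begin{equation}\label{growth}
-C(1+|x|^2+|\zeta|^2)\le g_t(x,\zeta)\le C(1+|\zeta|^2)-|x|^2/C .
\end{equation}
The function $g_t(\cdot,\zeta)$ is a concave quadratic with a unique maximizer $\hat x_t(\zeta)$ on $\cC$. This maximizer is progressive in $(t,\omega)$, continuous in $\zeta$, and satisfies
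\begin{equation}\label{greedy}
|\hat x_t(\zeta)|\le C(1+|\zeta|),\qquad g_t(\hat x_t(\zeta),\zeta)-g_t(x,\zeta)\ge\frac{1-p}2\big|\sigma_t^\top(\hat x_t(\zeta)-x)\big|_a^2 .
\end{equation}
For progressive $\pi$, $\zeta$ and $z$, write
\[
A^{\pi,\zeta}_t=\int_0^tg_s(\pi_s,\zeta_s)\dif s-\int_0^t\zeta_s\dif B_s,\qquad R^z_t=\int_0^tz_s\dif B_s-\frac p2\int_0^t|z_s|_a^2\dif s .
\]
The process $e^{pR^z}$ is a stochastic exponential, and direct calculation gives
\begin{equation}\label{id}
L^\pi=A^{\pi,\zeta}+R^z\qquad\text{for } z=\sigma^\top\pi+\zeta .
\end{equation}

Taking $\zeta=0$ in \eqref{id} and using \eqref{growth}, we see that $j^*$ is finite. The same argument with an exponent $p'\in(p,1)$ bounds $E_P[e^{p'L^\pi_T}]$ when $p>0$. Therefore
\begin{equation}\label{ui}
\{u(L_T^\pi):\pi\in\Pi(P)\}\ \text{is uniformly integrable under $P$ if } 0<p<1 .
\end{equation}
Finally, the Cauchy--Schwarz and Doob inequalities give
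\begin{equation}\label{lip}
E_P\Big[\sup_t|L^\pi_t-L^{\pi'}_t|\Big]\le C\big(1+\|\pi\|_{2,P}+\|\pi'\|_{2,P}\big)\|\pi-\pi'\|_{2,P}.
\end{equation}

\begin{definition}
Let $\pi\in\bigcap_P\Pi(P)$. Let $\zeta$ be progressive, with $\int_0^T|\zeta_t|^2\dif t<\infty$ q.s., and suppose that $\int\zeta\,\dif B$ has one continuous adapted version valid for all priors. We say that $\zeta$ \emph{certifies} the level $j$ for $\pi$ if
\[
A_T^{\pi,\zeta}\ge j\quad q.s.
\]
and, in the case $p\ge0$, the local martingale $u(R^z)$ with $z=\sigma^\top\pi+\zeta$ is a martingale under every prior.
\end{definition}

For $p<0$, the process $u(R^z)$ is a negative local martingale. Thus in every case it is a submartingale. The next proposition takes the place of the sufficient condition in \cite[Proposition 3.2]{CSWY}.

\begin{proposition}\label{cert}
If some $\zeta$ certifies the level $j$ for $\pi$, then $J(\pi)\ge j$. Conversely, for each $\pi\in\Pi_b$ some $\zeta$ certifies the level $J(\pi)$, and $\zeta\in M_G^2$ if $p=0$.
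\end{proposition}

\begin{proof}
By \eqref{id} and the submartingale property, $E_P[u(L^\pi_T)]\ge E_P[u(j+R^z_T)]\ge u(j)$. This proves the first claim.

For $\pi\in\Pi_b$, the variable $\xi=u(L_T^\pi)$ belongs to every $L_G^q$. Take $Y,Z,K$ from Theorem \ref{dec}. If $p=0$, then $\zeta=Z-\sigma^\top\pi$ has the required properties.

Let $p\neq0$. Since $\pi$ is bounded, \eqref{id} with $\zeta=0$ shows that $p\xi$ dominates a positive multiple of the terminal value of the symmetric G-martingale $\exp(pR^{\sigma^\top\pi})$. Hence the continuous process $pY$ is strictly positive. With $z=Z/(pY)$, It\^o's formula gives
\[
\frac1p\ln(pY_t)=J(\pi)+R^z_t+\int_0^t\frac{\dif K_s}{pY_s}.
\]
This identity provides a common version of $\int z\,\dif B$. At $t=T$ it gives $L_T^\pi\ge J(\pi)+R_T^z$. If $p>0$, it also gives $e^{pR^z}\le Y/Y_0$, so $e^{pR^z}$ is a martingale. Take $\zeta=z-\sigma^\top\pi$.
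\end{proof}

\section{An Admissible Solution with Log and Power Utility}

Let $\Pi^*=\{\pi\in\Pi:J(\pi)=j^*\}$ and $\|h\|_\sigma^2=\mE[\int_0^T|\sigma_t^\top h_t|_a^2\dif t]$. On differences of strategies, $\|\cdot\|_\sigma$ is equivalent to $\|\cdot\|_2$.

\begin{theorem}\label{main}
Assume {\rm(A)}, and let $U=U_p$ with $p<1$.

{\rm(1)} There exist $\pi^*\in\Pi$ and $P^*\in\cP$ such that
\[
J_{P^*}(\pi)\le j^*\le J_P(\pi^*)\qquad\text{for all }\pi\in\Pi(P^*),\ P\in\cP .
\]
In particular, $\pi^*$ solves \eqref{op}, and $\Pi^*$ is the set of all solutions.

{\rm(2)} If $p=0$, then for every $\pi\in\Pi$,
\[
\inf_{\pi'\in\Pi^*}\|\pi-\pi'\|_\sigma^2\le2\big(j^*-J(\pi)\big).
\]
The constant $2$ cannot be lowered.

{\rm(3)} If $p=0$, then for each $P_0\in\cP$ the process $\hat x(0)$ is a limit in $\|\cdot\|_{2,P_0}$ of elements of $\Pi^*$.
\end{theorem}

For one unconstrained stock and $p=0$, we have $\hat x_t(0)=(b_t\rho_t+c_t)/\sigma_t^2$. This is \eqref{old} with random coefficients. The proof of the theorem has three steps.

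\step{STEP 1: Improving a strategy by switching}

\begin{lemma}\label{ref}
There is a constant $N_0$ such that, for every $j<j^*$, some $\hat\zeta$ certifies the level $j$ for $\hat\pi=\hat x(\hat\zeta)$, with $\|\hat\pi\|_4+\|\hat\zeta\|_4\le N_0$.
\end{lemma}

\begin{proof}
Choose $\pi\in\Pi_b$ with $J(\pi)\ge j$, and $\zeta$ from Proposition \ref{cert}. Set $H=j-A^{\pi,\zeta}=j+R^z-L^\pi$. Choose $C_1>0$ with $Tg_t(x,0)\le C_1$ on $\cC$ and $Tg_t(x^\circ,0)\ge-C_1$. Under each prior,
\[
u(j+R^z_t)\le E_P[u(L_T^\pi)\mid\cF_t]\le u(L^\pi_t+C_1).
\]
The first inequality is the submartingale property, and the second is \eqref{id} with $\zeta=0$. Hence $H\le C_1$. Define
\[
\tau=\inf\{t:H_t\le-C_1\}\wedge T,\qquad \hat\zeta=\zeta1_{(0,\tau]},\qquad \hat\pi=\hat x(\hat\zeta).
\]
Since $\hat\pi$ maximizes $g(\cdot,\hat\zeta)$, we have $A_T^{\hat\pi,\hat\zeta}\ge A_\tau^{\pi,\zeta}-C_11_{\{\tau<T\}}\ge j$.

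On $(0,\tau]$ we have $|H|\le C_1$ and $\dif H=-g(\pi,\zeta)\dif t+\zeta\,\dif B$. By \eqref{growth}, for a large constant $\lambda$ the drift of $e^{\lambda H}$ on this interval is at least $|\zeta|^2/C-C$. Localization then gives
\[
E_P\Big[\int_s^T|\hat\zeta_t|^2\dif t\,\Big|\,\cF_s\Big]\le C
\]
for every stopping time $s$ and every prior. By \eqref{greedy}, the same bound holds for $\hat\pi$. The energy inequality for BMO martingales gives the bound $N_0$. The martingale condition holds because the stochastic exponential of a continuous BMO martingale is a martingale. For both facts see \cite[Chapter 2]{Ka}.
\end{proof}

\begin{lemma}\label{switch}
Given $N,\delta>0$, there is $\varepsilon>0$ with the following property. Let $\pi\in\Pi_b$ satisfy $\|\pi\|_4\le N$ and $j^*-\varepsilon\le J(\pi)<j<j^*$. Then some $\cC$-valued progressive $\tilde\pi$ satisfies
\[
J(\tilde\pi)\ge j,\qquad \|\tilde\pi\|_4\le N+N_0,\qquad \|\tilde\pi-\pi\|_2\le\delta .
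\]
If $p=0$, then for any $\pi\in\Pi_b$ and $J(\pi)<j<j^*$ there is such a process with $J(\tilde\pi)\ge j$ and $\|\tilde\pi-\pi\|_\sigma^2\le2(j-J(\pi))$.
\end{lemma}

\begin{proof}
Let $\zeta$ certify the level $J(\pi)$ for $\pi$, and take $(\hat\pi,\hat\zeta)$ from Lemma \ref{ref}. Put
\[
\Delta=A^{\hat\pi,\hat\zeta}-A^{\pi,\zeta},\qquad \tau=\inf\{t:\Delta_t=j-J(\pi)\}\wedge T .
\]
Let $(\tilde\pi,\tilde\zeta)$ equal $(\hat\pi,\hat\zeta)$ on $[0,\tau]$ and $(\pi,\zeta)$ afterwards. Then $A_T^{\tilde\pi,\tilde\zeta}=A_T^{\pi,\zeta}+\Delta_\tau$. If $\tau<T$, this is at least $J(\pi)+(j-J(\pi))=j$. If $\tau=T$, it equals $A_T^{\hat\pi,\hat\zeta}\ge j$. By optional stopping, the martingale condition is preserved by the switch. Hence $J(\tilde\pi)\ge j$. The bound on $\|\tilde\pi\|_4$ is immediate.

Put $h=\hat\pi-\pi$ and $\eta=\zeta-\hat\zeta$. Then $\dif\Delta=\alpha\,\dif t+\eta\,\dif B$, and \eqref{greedy} yields
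\begin{align*}
\alpha&=\big[g(\hat\pi,\hat\zeta)-g(\pi,\hat\zeta)\big]+\big[g(\pi,\hat\zeta)-g(\pi,\zeta)\big]\\
&\ge\frac{1-p}2|\sigma^\top h|_a^2-\frac{|p|}2|\eta|_a^2-|p|\,|\sigma^\top\pi+\hat\zeta|_a|\eta|_a .
\end{align*}
Moreover $\Delta\le\varepsilon$ on $[0,\tau]$, and $\tilde\pi-\pi=h1_{[0,\tau]}$. Apply Lemma \ref{small} to the stopped process, with $\theta=|p|\,|\sigma^\top\pi+\hat\zeta|_a$. Its constants depend only on $N$, $N_0$ and the market, so one $\varepsilon$ serves for all priors.

If $p=0$, then $\|\eta\|_2<\infty$, and directly $\frac12E_P[\int_0^\tau|\sigma^\top h|_a^2\dif t]\le E_P[\Delta_\tau]\le j-J(\pi)$.
\end{proof}

\step{STEP 2: Restoring admissibility}

The process $\tilde\pi$ is only measurable. We first approximate it under one prior, and then under all priors together.

\begin{lemma}\label{approx}
Let $P\in\cP$ and $\pi\in\Pi(P)$ with $J_P(\pi)>-\infty$. There are $\pi^n\in\Pi_b$ such that $\|\pi^n-\pi\|_{2,P}\to0$ and $u(L_T^{\pi^n})\to u(L_T^\pi)$ in $L^1(P)$. If $\|\pi\|_{4,P}<\infty$, one can also have $\|\pi^n-\pi\|_{4,P}\to0$.
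\end{lemma}

\begin{proof}
Let $\tau_n=\inf\{t:\int_0^t|\pi_s|^2\dif s\ge n\}\wedge T$. Let $\bar\pi^n$ equal $\pi$ up to $\tau_n$ and $x^\circ$ afterwards. These processes converge to $\pi$ in the stated norms. For $p\ge0$, the utilities converge by \eqref{ui} and \eqref{lip}. For $p<0$, the drift of $L^\pi$ is bounded above, so conditional Jensen's inequality gives $E_P[e^{pL^\pi_T}\mid\cF_{\tau_n}]\ge e^{pL^\pi_{\tau_n}}/C$. Thus
\[
E_P\big[e^{pL_T^{\bar\pi^n}}1_{\{\tau_n<T\}}\big]\le CE_P\big[e^{pL^\pi_{\tau_n}}1_{\{\tau_n<T\}}\big]\le CE_P\big[e^{pL^\pi_T}1_{\{\tau_n<T\}}\big]\to0,
\]
and the utilities converge again.

We may therefore assume $\int_0^T|\pi_t|^2\dif t\le M$ for a constant $M$. Choose adapted step processes $\eta^n$, with bounded Lipschitz cylindrical coefficients, that converge to $\pi$ in $\|\cdot\|_{2,P}$. Let $\chi$ be a $[0,1]$-valued Lipschitz function equal to $1$ on $[0,M+1]$ and to $0$ beyond $M+2$. Multiply the value of $\eta^n$ on $[t_i,t_{i+1})$ by $\chi(\int_0^{t_{i+1}}|\eta^n_t|^2\dif t)$, which is known at time $t_i$. Then project onto $\cC$.

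The resulting $\pi^n\in\Pi_b$ converge to $\pi$ in $L^2(\dif t)$ in probability, and $\int_0^T|\pi^n_t|^2\dif t$ is bounded by one constant. Hence each exponential moment of $L_T^{\pi^n}$ is bounded in $n$, and all the claims follow.
\end{proof}

Given $\pi^1,\dots,\pi^n\in\Pi_b$ and a probability vector $(w_i)$, split the initial capital among these strategies. The total wealth $\sum_iw_iX^{\pi^i}$ is the wealth of
\begin{equation}\label{pool}
\pi'=\frac{\sum_iw_iX^{\pi^i}\pi^i}{\sum_iw_iX^{\pi^i}} .
\end{equation}
This process is $\cC$-valued, and it is a bounded continuous function of the $\pi^i$ and $L^{\pi^i}$. So $\pi'\in\Pi_b$. By concavity of $U_p$ and of the logarithm,
\begin{equation}\label{jensen}
u(L_T^{\pi'})\ge\sum_iw_iu(L_T^{\pi^i}),\qquad L_t^{\pi'}\ge\sum_iw_iL_t^{\pi^i}.
\end{equation}

\begin{lemma}\label{reg}
There is a constant $C_2\ge1$ such that the following holds for all $N\ge1$. If $\tilde\pi$ is $\cC$-valued and progressive, with $\|\tilde\pi\|_4<N$ and $J(\tilde\pi)>j$, then some $\pi'\in\Pi_b$ satisfies $J(\pi')\ge j$ and $\|\pi'\|_4\le C_2N$.

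Moreover, for each $\delta>0$ there is $\delta'=\delta'(N,\delta)>0$ with this property. If also $\pi\in\Pi_b$, $\|\pi\|_4\le N$ and $\|\tilde\pi-\pi\|_2<\delta'$, then $\pi'$ can be chosen with $\|\pi'-\pi\|_2\le\delta$.
\end{lemma}

\begin{proof}
For $\eta\in\Pi_b$, consider
\[
F_1=E_P[u(L_T^\eta)]-u(j),\qquad F_2=N^4-\|\eta\|_{4,P}^4,\qquad F_3=(\delta')^2-\|\eta-\pi\|_{2,P}^2,
\]
omitting $F_3$ for the first assertion. These functions are continuous and affine in $P$. Given $P_1,P_2,P_3$, apply Lemma \ref{approx} to $\tilde\pi$ under their average $\bar P\in\cP$. Since $P_l\le3\bar P$, the approximations converge under each $P_l$. This verifies the hypothesis of Lemma \ref{mix}. Take $\pi^i,w_i$ from that lemma and define $\pi'$ by \eqref{pool}. Then $J(\pi')\ge j$ by \eqref{jensen}.

By (A) and \eqref{jensen},
\[
\frac1C\int_0^T|\pi'_t|^2\dif t\le C-L_T^{\pi'}+\int_0^T\sigma^\top\pi'\,\dif B\le C+\sum_iw_i|L_T^{\pi^i}|+\Big|\int_0^T\sigma^\top\pi'\,\dif B\Big| .
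\]
The inequality for $F_2$ gives $\sum_iw_iE_P[|L_T^{\pi^i}|^2]\le CN^4$. Taking norms in $L^2(P)$, we get $\|\pi'\|_{4,P}^2\le C(N^2+\|\pi'\|_{4,P})$. Hence $\|\pi'\|_4\le C_2N$.

Finally put $\Delta=L^\pi-L^{\pi'}$ and $h=\pi'-\pi$. By \eqref{jensen}, \eqref{lip} and the inequalities for $F_2$ and $F_3$,
\[
E_P\Big[\sup_t\Delta_t\Big]\le\sum_iw_iE_P\Big[\sup_t|L^\pi_t-L^{\pi^i}_t|\Big]\le CN\delta' .
\]
The martingale part of $\Delta$ is $-\int\sigma^\top h\,\dif B$. Its drift is
\[
\frac12|\sigma^\top h|_a^2-h\cdot(\beta-\sigma a\sigma^\top\pi)\ge|h|^2/C-C(1+|\pi|)\,|\sigma^\top h|_a .
\]
Lemma \ref{small} gives $\|h\|_2\le\delta$ when $\delta'$ is small enough.
\end{proof}

\step{STEP 3: Passing to the limit}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Suppose that every prior $P$ admits $\pi\in\Pi(P)$ with $J_P(\pi)>j^*$. By Lemma \ref{approx}, we can take $\pi\in\Pi_b$. Lemma \ref{mix} with $k=1$ and \eqref{jensen} then give $\pi'\in\Pi_b$ with $J_P(\pi')>j^*$ for all $P$. By compactness $J(\pi')>j^*$, a contradiction. This proves the existence of $P^*$.

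Let $N>N_0+1$ and $\delta>0$. Lemmas \ref{switch} and \ref{reg} together give a number $\varepsilon(N,\delta)>0$ with the following property. If $\pi\in\Pi_b$ satisfies $\|\pi\|_4\le N$ and $J(\pi)\ge j^*-\varepsilon(N,\delta)$, then for \emph{every} $\varepsilon'>0$ some $\pi'\in\Pi_b$ satisfies
\[
J(\pi')\ge j^*-\varepsilon',\qquad \|\pi'\|_4\le2C_2N,\qquad \|\pi'-\pi\|_2\le\delta .
\]
(If $J(\pi)=j^*$, take $\pi'=\pi$.) For $n\ge1$, put
\[
N_n=(2C_2)^n(N_0+1),\qquad \varepsilon_n=\min\{\varepsilon(N_n,2^{-n}),2^{-n}\}.
\]
Lemma \ref{ref} and the first part of Lemma \ref{reg} give $\pi^1\in\Pi_b$ with $\|\pi^1\|_4\le N_1$ and $J(\pi^1)\ge j^*-\varepsilon_1$. By induction, there are $\pi^n\in\Pi_b$ with
\[
\|\pi^n\|_4\le N_n,\qquad J(\pi^n)\ge j^*-\varepsilon_n,\qquad \|\pi^{n+1}-\pi^n\|_2\le2^{-n}.
\]

This sequence converges in $M_G^2$ to some $\pi^*\in\Pi$. By \eqref{lip}, $L_T^{\pi^n}\to L_T^{\pi^*}$ in $L^1(P)$ for each $P$. It follows that $J_P(\pi^*)\ge\limsup_nJ_P(\pi^n)\ge j^*$. Here we use Fatou's lemma if $p<0$, and \eqref{ui} if $p>0$.

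(2) Let $p=0$ and $\pi\in\Pi_b$, with $\varepsilon=j^*-J(\pi)>0$. Lemma \ref{switch} gives $\tilde\pi$ with $\|\tilde\pi-\pi\|_\sigma^2<2\varepsilon$ and $J(\tilde\pi)$ as close to $j^*$ as we wish. As in Lemma \ref{reg}, apply Lemma \ref{mix} to $F_1$ and to
\[
2\varepsilon-E_P\Big[\int_0^T|\sigma_t^\top(\eta_t-\pi_t)|_a^2\dif t\Big].
\]
Both functions are now concave in $\eta$, so we may take the plain average $\pi'=\sum_iw_i\pi^i$. It satisfies $\|\pi'-\pi\|_\sigma\le\sqrt{2\varepsilon}$, and $j^*-J(\pi')$ is as small as we wish. Repeat this with errors $\varepsilon_n$ for which $\sum_n\sqrt{2\varepsilon_n}$ is arbitrarily small. The limits lie in $\Pi^*$, and (2) follows on $\Pi_b$. It extends to $\Pi$, because $\Pi_b$ is dense and $J$ is continuous by \eqref{lip}.

If $b=c=0$ and $\cC=\mR^m$, then $J(\pi)=-\frac12\|\pi\|_\sigma^2$ and $\Pi^*=\{0\}$. So equality holds in this market.

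(3) For $p=0$, the bounded process $\hat x(0)$ maximizes each $J_P$. Hence $J(\hat x(0))\ge j^*$. Apply Lemma \ref{mix} to $F_1$ with $j=j^*-\delta^2$, and to $\delta^2-\|\eta-\hat x(0)\|_{2,P_0}^2$, which is constant in $P$. Its hypothesis follows from Lemma \ref{approx} under $(P_1+P_0)/2$. The plain average $\pi'$ satisfies $J(\pi')\ge j^*-\delta^2$ and $\|\pi'-\hat x(0)\|_{2,P_0}\le\delta$. By (2), some element of $\Pi^*$ lies within $C\delta$ of $\pi'$ in $\|\cdot\|_2$.
\end{proof}

Part (1) says that observing the instantaneous variance is of no value to a max-min investor with log or power utility. Part (3) says that a log investor can keep the exact worst-case guarantee with an admissible strategy, while coming arbitrarily close to the best growth rate under any one chosen prior.

\section{Nonexistence for the Other Utilities}

Let $\mathcal U$ be the class of $U\in C^2(0,\infty)$ with $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. In this section $d=m=1$, $\cC=\mR$, and $\Sigma=[\underline v,\overline v]$ with $0<\underline v<\overline v$. The numbers $T,x_0>0$ are arbitrary.

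\begin{theorem}\label{neg}
Suppose that $U\in\mathcal U$ is not a positive affine transform of any $U_p$, $p<1$. Then there is a bounded $c\in M_G^2$ such that, in the market
\[
\dif S_t=S_t(\dif B_t+c_t\,\dif\qv{B}_t),
\]
the supremum in \eqref{op} is finite and is not attained.
\end{theorem}

\begin{proof}
By rescaling time we may take $T=3$. The process $c$ will vanish on $[0,2]$, and the path on $[0,2]$ will select the investment opportunities on $[2,3]$. We arrange that any optimal strategy must trade during $[1,2]$ if $\qv{B}_1$ is above a threshold, and must not trade if it is below. No element of $M_G^2$ can do both.

\step{STEP 1: A two-parameter family of value functions}

Let $I=(U')^{-1}$ and $V(y)=U(I(y))-yI(y)$. We claim that $1$, $I(y)$ and $yI'(y)$ are linearly independent on some compact interval $Q\subset(0,\infty)$. Otherwise the spaces of linear relations on $[1/n,n]$ are nonzero and decreasing, so one nontrivial relation holds on $(0,\infty)$. Since $I$ is not constant, the relation involves $yI'$. Solving it gives $I(y)=k_1y^k+k_2$ or $I(y)=k_1\ln y+k_2$. As $I$ is a decreasing bijection of $(0,\infty)$, only $I(y)=k_1y^k$ with $k<0$ is possible. This is the excluded case.

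Let $\cN$ be a standard normal variable. Take a smooth $f_0>0$ that is constant outside a compact set, and $f_1,f_2\in C_c^\infty(\mR)$, with $Ef_0(\cN)=1$ and $Ef_1(\cN)=Ef_2(\cN)=0$. For $\lambda$ in a small ball about $0\in\mR^2$, put $f^\lambda=f_0+\lambda_1f_1+\lambda_2f_2$ and
\[
\tilde w(y,\lambda)=E[V(yf^\lambda(\cN))],\qquad w(x,\lambda)=\min_{y>0}\{\tilde w(y,\lambda)+xy\}.
\]
The function $\tilde w$ is $C^2$ with $\tilde w_{yy}>0$. Hence $w$ is $C^2$ and concave in $x$, and $y=w_x(x,\lambda)$ is the unique solution of
\begin{equation}\label{budget}
E[f^\lambda(\cN)I(yf^\lambda(\cN))]=x .
\end{equation}
Put $\bar u=w(x_0,0)$ and $\bar y=w_x(x_0,0)$.

We can choose $f_0$ so that the range of $\bar yf_0$ contains $Q$. Take a smooth $F>0$, equal to $1$ outside a compact set, whose range contains $Q/U'(x_0)$ in its interior. Let $f_0=F(\cdot-n)/EF(\cN-n)$. As $n\to\infty$, the denominator tends to $1$ and, by \eqref{budget}, $\bar y\to U'(x_0)$. So a large $n$ will do.

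Write $\Xi=\bar yf_0(\cN)$. At $(x_0,0)$ we have, for $k=1,2$,
\[
w_{\lambda_k}=-\bar y\,E[I(\Xi)f_k(\cN)],\qquad w_{x\lambda_k}=\frac{E[(I(\Xi)+\Xi I'(\Xi))f_k(\cN)]}{\tilde w_{yy}(\bar y,0)}.
\]
By the linear independence on $Q$, the map
\[
f\mapsto\big(E[f(\cN)],\ E[I(\Xi)f(\cN)],\ E[\Xi I'(\Xi)f(\cN)]\big)
\]
takes $C_c^\infty(\mR)$ onto $\mR^3$. Thus $f_1,f_2$ can be chosen with mean zero so that the Jacobian $\partial_\lambda(w,w_x)$ is invertible at $(x_0,0)$.

The implicit function theorem now gives two locally unique $C^1$ maps. The first, $\Lambda(x,y)$, is defined near $(0,\bar y)$ by
\begin{equation}\label{Lam}
w(x_0+x,\Lambda(x,y))=\bar u+\bar yx,\qquad w_x(x_0+x,\Lambda(x,y))=y .
\end{equation}
The second, $\lambda^0(x)$, is defined near $0$ by
\[
w(x_0,\lambda^0(x))=\bar u,\qquad \int_0^1w_x(x_0+tx,\lambda^0(x))\,\dif t=\bar y .
\]
It follows that $w(x_0+x,\lambda^0(x))=\bar u+\bar yx$. Put $y_i(x)=w_x(x_0+ix,\lambda^0(x))$ for $i=0,1$. Local uniqueness gives, for small $x$,
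\begin{equation}\label{glue}
\Lambda(0,y_0(x))=\Lambda(x,y_1(x))=\lambda^0(x).
\end{equation}

\step{STEP 2: Building the market}

Put $\nu=\qv{B}_1-(\underline v+\overline v)/2$. For $t\in[1,2]$, put
\[
\ell_t=\frac{\qv{B}_t-\qv{B}_1-\underline v(t-1)}{\overline v-\underline v},\qquad \Gamma_t=2\int_1^t\ell_s\,\dif s,\qquad \phi_t=1-\frac{\ell_t}{\sqrt{\Gamma_t}},
\]
with $0/0=0$, and let $\phi=0$ outside $[1,2]$. The process $\ell$ is nondecreasing and $1$-Lipschitz with $\ell_1=0$. So $\ell^2\le\Gamma$ and $0\le\phi\le1$. Moreover, for $\varepsilon>0$,
\[
\int_1^2\Big|\frac{\ell_t}{\sqrt{\Gamma_t}}-\frac{\ell_t}{\sqrt{\Gamma_t+\varepsilon^2}}\Big|\dif t=\sqrt{\Gamma_2}-\sqrt{\Gamma_2+\varepsilon^2}+\varepsilon\le\varepsilon .
\]
The second ratio belongs to $M_G^2$ and takes values in $[0,1]$. Hence $\phi\in M_G^2$. For a small $\delta>0$, define
\[
M_t=\int_0^t\phi_s\,\dif B_s,\qquad \xi_t=\delta e^{\qv{M}_t/2}\sin M_t=\int_0^t\delta e^{\qv{M}_s/2}\cos(M_s)\,\phi_s\,\dif B_s .
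\]
Then $\xi$ is a symmetric G-martingale with $|\xi|\le\delta e^{\overline v/2}$. It vanishes on $[0,1]$, and we extend it by zero to negative times. Set
\[
\vartheta=2-\ell_2,\qquad \Theta=\xi_{\vartheta-|\nu|}-\xi_\vartheta,\qquad \iota=1_{\{\nu>0\}},\qquad \lambda=\Lambda\big(\iota\xi_2,\ y_\iota(\xi_2+\Theta)\big).
\]
We take $\delta$ so small that all these expressions lie in the neighborhoods of Step 1, and $|\xi|\le x_0/2$.

When $\nu=0$ we have $\Theta=0$, so the two branches of $\lambda$ agree by \eqref{glue}. Thus $\lambda$ is a bounded continuous function of $\nu$, $\vartheta$ and the path of $\xi$ on $[0,2]$. That path is quasi-continuous. Indeed, $\xi$ has a bounded integrand, so its modulus of continuity tends to zero in $\mE$-mean and its polygonal interpolations converge uniformly in $\mE$-mean. Therefore $\lambda\in L_G^2(\Omega_2)$. The same bound on the modulus gives
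\begin{equation}\label{mod}
\mE\big[|\Theta|1_{\{|\nu|\le1/n\}}\big]\to0 .
\end{equation}

Take a Lipschitz function $\gamma$ supported in $[0,\underline v]$ with $\int\gamma^2=1$. For $t\in[2,3]$, let $\gamma_t=\gamma(\qv{B}_t-\qv{B}_2)$ and $W_t=\int_2^t\gamma_s\dif B_s$. Then $\qv{W}_3=1$. Under every prior, $W_3$ is therefore standard normal and independent of $\cF_2$. With $h(s,x)=E[f^\lambda(x+\sqrt{1-s}\,\cN)]$, where $\lambda$ is held fixed in the expectation, set
\[
D_t=h(\qv{W}_t,W_t),\qquad c_t=-\gamma_t\frac{h_x}{h}(\qv{W}_t,W_t),\qquad t\in(2,3].
\]
Let $D=1$ and $c=0$ on $[0,2]$. Then $c$ is a bounded element of $M_G^2$. Also $\dif D=-cD\,\dif B$, and $D_3=f^\lambda(W_3)$ is bounded and bounded away from zero.

For every strategy, $DX^\pi$ is a positive local martingale, hence a supermartingale. Since $U$ has at most linear growth, the supremum in \eqref{op} is finite.

\step{STEP 3: The supremum is at least $\bar u$}

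Let $\chi_n=\min\{1,n\nu^+\}$. On $[0,2]$, the process $X_t=x_0+\chi_n\xi_t$ is the wealth of a bounded admissible strategy. To continue it, put $y=w_x(X_2,\lambda)$, and define $k(s,x)$ like $h(s,x)$, with $f^\lambda I(yf^\lambda)$ in place of $f^\lambda$. By \eqref{budget}, $k(0,0)=X_2$. On $(2,3]$, use the bounded admissible strategy
\[
\pi_t=\gamma_t\Big(\frac{k_x}{k}-\frac{h_x}{h}\Big)(\qv{W}_t,W_t).
\]
It\^o's formula gives $D_tX_t=k(\qv{W}_t,W_t)$. Hence $X_3=I(yD_3)$, and $E_P[U(X_3)]=E_P[w(X_2,\lambda)]$ for every $P$.

If $\nu\notin(0,1/n)$, then $\chi_n=\iota$, and \eqref{Lam} gives $w(X_2,\lambda)=\bar u+\bar y\chi_n\xi_2$. If $\nu\in(0,1/n)$, concavity gives $w(X_2,\lambda^0(\xi_2))\ge\bar u+\bar y\chi_n\xi_2$, while $|\lambda-\lambda^0(\xi_2)|\le C'|\Theta|$ by \eqref{glue}. Here $C'$ denotes constants independent of $n$. Since $E_P[\chi_n\xi_2]=0$,
\[
\cE[U(X_3)]\ge\bar u-C'\,\mE\big[|\Theta|1_{\{|\nu|\le1/n\}}\big].
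\]
By \eqref{mod}, the right side tends to $\bar u$.

\step{STEP 4: No admissible strategy reaches $\bar u$}

Suppose that $\pi\in\Pi$ and $X=X^\pi$ satisfy $\cE[U(X_3)]\ge\bar u$. For $|\alpha|\le(\overline v-\underline v)/2$ and $s\in[1,2]$, let $P^{\alpha,s}$ be the prior with deterministic variance
\[
(\underline v+\overline v)/2+\alpha\ \text{ on }[0,1],\qquad \underline v\ \text{ on }(1,s],\qquad \overline v\ \text{ on }(s,3].
\]
Under this prior, $\nu=\alpha$, $\ell_t=(t-s)^+$, $\vartheta=s$ and $\phi=1_{[1,s]}$. Hence $\xi_2=\xi_s$ and $\xi_2+\Theta=\xi_{s-|\alpha|}$.

Fix $\alpha\ne0$, and put $i=1_{\{\alpha>0\}}$ and $X^*=x_0+i\xi$. We claim that, for every $s\in[1,2]$,
\begin{equation}\label{forced}
X=X^*\ \text{ on }[0,2],\qquad P^{\alpha,s}\text{-a.s.}
\end{equation}
We use induction on $s$ in steps of length $|\alpha|$. Put $r=0$ if $s-|\alpha|\le1$, and $r=s-|\alpha|$ otherwise. In the second case, $P^{\alpha,s}$ and $P^{\alpha,r}$ agree on $\cF_t$ for $t<r$. So in both cases, the induction hypothesis and continuity give $X=X^*$ on $[0,r]$ under $P=P^{\alpha,s}$.

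By \eqref{Lam}, the slope $y=w_x(X_2^*,\lambda)=y_i(\xi_{s-|\alpha|})$ is bounded, positive and $\cF_r$-measurable. Moreover,
\[
\tilde w(y,\lambda)=w(X_2^*,\lambda)-yX_2^*=\bar u+\bar yi\xi_2-yX_2^* .
\]
Fenchel's inequality and the supermartingale property of $DX$ give
\[
\bar u\le E_P[U(X_3)]\le E_P[V(yD_3)]+E_P[yD_3X_3]\le\bar u-E_P[yX_r^*]+E_P[yX_r]=\bar u .
\]
Thus equality holds throughout. Consequently $X_3=I(yD_3)$, and $DX$ is a martingale on $[r,3]$. By \eqref{budget}, $X_2=E_P[D_3I(yD_3)\mid\cF_2]=X_2^*$. Conditioning on $\cF_t$ for $t\in[r,2]$ proves \eqref{forced}.

Now consider $\alpha\mapsto E_{P^{\alpha,2}}[\int_0^2\pi_t^2\dif t]$. This function is continuous, because $\int_0^2\pi_t^2\dif t\in L_G^1$ and $P^{\alpha,2}$ is weakly continuous in $\alpha$. By \eqref{forced}, it vanishes for $\alpha<0$. For $\alpha>0$ it is a positive constant, because the law of $(M,\xi)$ under $P^{\alpha,2}$ does not depend on $\alpha$. This contradiction completes the proof.
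\end{proof}

Step 4 applies equally to $\pi\in M^2_{\tilde G}$, using the laws $\tilde P^{\alpha,s}$ of Remark \ref{rem}. So Theorem \ref{neg} also holds for the admissible class of \cite{CSWY}. Together with Theorem \ref{main}, it gives the following characterization.

\begin{corollary}
Let $\Sigma=[\underline v,\overline v]$ with $0<\underline v<\overline v$, fix $T,x_0>0$, and let $U\in\mathcal U$. Problem \eqref{op} has a solution in every market satisfying {\rm(A)} if and only if $U$ is a positive affine transform of a log or power utility.
\end{corollary}

\section{Application to the Stochastic Interest Model}

Let $d=1$ and $\Sigma=[\underline v,\overline v]$. As in \cite[Section 5]{CSWY}, the bond and the stock follow
\[
\dif S^0_t=S^0_t(r\,\dif t+\sigma_r\,\dif B_t),\qquad \dif S^1_t=S^1_t(\mu\,\dif t+\sigma\,\dif B_t+c\,\dif\qv{B}_t),
\]
with constant coefficients and $\sigma\ne\sigma_r$. Assumption (A) holds with $\cC=\{(1-x,x):x\in\mR\}$. We identify a strategy with the proportion held in the stock. Then $g_t(x,0)=\psi(x,a_t)$, where
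\[
\psi(x,v)=r+(\mu-r)x+v\Big[cx-\frac{1-p}2\big(\sigma_r+(\sigma-\sigma_r)x\big)^2\Big].
\]
Put $q=(1-p)(\sigma-\sigma_r)^2$ and $c_p=c-(1-p)\sigma_r(\sigma-\sigma_r)$. The maximizer of $\psi(\cdot,v)$ is
\[
x(v)=\frac{(\mu-r)/v+c_p}{q}.
\]
For $p=0$, the process $x(a_t)$ is the strategy of \cite[Theorem 5.2]{CSWY}. If also $\sigma_r=0$, it is \eqref{old}.

Let $v^*$ minimize $\psi(x(v),v)$ over $\Sigma$, and put $x^*=x(v^*)$ and $\psi^*=\psi(x^*,v^*)$. Optimality of the constant $x^*$ is of the type established in \cite{NN}. The next theorem joins this constant to $x(a_t)$ through admissible optimal strategies. Its proof uses the known fact that gradient ascent in continuous time has no regret against its starting point; see \cite{KM}.

\begin{theorem}\label{expl}
In this model, for $U=U_p$ with $p<1$, we have $j^*=\psi^*T$. For every $n>0$, the strategy
\[
\pi^n_t=x^*e^{-nq\qv{B}_t}+n\int_0^te^{-nq(\qv{B}_t-\qv{B}_s)}\big((\mu-r)\,\dif s+c_p\,\dif\qv{B}_s\big)
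\]
is bounded, admissible and optimal. As $n\to\infty$, $\int_0^T|\pi^n_t-x(a_t)|^2\dif t\to0$ q.s.\ and in $L^1(P)$ for each $P\in\cP$.
\end{theorem}

\begin{proof}
The process $\pi^n$ solves the linear G-SDE
\[
\dif\pi^n_t=n(\mu-r)\,\dif t+n(c_p-q\pi^n_t)\,\dif\qv{B}_t,\qquad \pi_0^n=x^*,
\]
so it belongs to $M_G^2$. The equation can be written as $\dif\pi^n_t=nq(x(a_t)-\pi^n_t)\,\dif\qv{B}_t$. Thus $\pi^n$ is an exponential moving average of the bounded process $x(a_t)$ in the clock $\qv{B}$. This gives a bound independent of $n$. It also gives the convergence, since the exponential kernels form an approximate identity.

The derivative of $v\mapsto\psi(x(v),v)$ at $v^*$ is the slope of the affine function $\psi(x^*,\cdot)$. By the choice of $v^*$, it follows that $\psi(x^*,v)\ge\psi^*$ on $\Sigma$. Moreover $\dif\pi^n_t/\dif t=n\,\partial_x\psi(\pi^n_t,a_t)$. By concavity in $x$,
\[
\int_0^T\big[\psi(\pi^n_t,a_t)-\psi(x^*,a_t)\big]\dif t\ge\frac1n\int_0^T(\pi^n_t-x^*)\,\dif\pi^n_t=\frac{(\pi^n_T-x^*)^2}{2n}\ge0 .
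\]
Hence $\zeta=0$ certifies the level $\psi^*T$ for $\pi^n$, and $J(\pi^n)\ge\psi^*T$.

Under the prior with constant variance $v^*$, we have $g(\cdot,0)\le\psi^*$. By \eqref{id}, every $\pi\in\Pi_b$ then satisfies $J(\pi)\le\psi^*T$. So $j^*=\psi^*T$, and $\pi^n$ is optimal by Theorem \ref{main}(1).
\end{proof}

The investor starts from the worst-case proportion and adjusts it to the realized variance at speed $n$. Every finite speed keeps the exact worst-case guarantee. The strategies of \cite{CSWY} correspond to infinite speed, where admissibility is lost if $\mu\ne r$ and $\underline v<\overline v$.

\section{Conclusion}

Under assumption (A), G-utility maximization with log or power utility has a solution in $M_G^2$, and that solution is as good as any square-integrable measurable strategy. Within the class $\mathcal U$, and for a nontrivial variance interval, no other utility has a solution in every such market.

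For random coefficients the optimal strategy is obtained as a limit, and closed forms are given only in the constant-coefficient model of Section 6. Two questions are left open. One is the sharp error bound for $p\ne0$. The other is to describe, for a general utility, the markets in which an admissible optimizer exists.

\begin{thebibliography}{99}

\bibitem{BKN} Bartl, D., Kupper, M., Neufeld, A., 2021. Duality Theory for Robust Utility Maximisation. Finance and Stochastics 25, 469--503.

\bibitem{CSWY} Chen, Q., Song, Y., Wang, Z., Yuan, Z., 2022. The G-Martingale Approach for G-Utility Maximization. ArXiv:2206.05991.

\bibitem{CN} Criens, D., Niemann, L., 2023. Robust Utility Maximization with Nonlinear Continuous Semimartingales. Mathematics and Financial Economics 17, 499--536.

\bibitem{DHP} Denis, L., Hu, M., Peng, S., 2011. Function Spaces and Capacity Related to a Sublinear Expectation: Application to G-Brownian Motion Paths. Potential Analysis 34, 139--161.

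\bibitem{DK} Denis, L., Kervarec, M., 2013. Optimal Investment under Model Uncertainty in Nondominated Models. SIAM Journal on Control and Optimization 51, 1803--1822.

\bibitem{DNS} Dolinsky, Y., Nutz, M., Soner, H. M., 2012. Weak Approximation of G-Expectations. Stochastic Processes and Their Applications 122, 664--675.

\bibitem{GS} Gilboa, I., Schmeidler, D., 1989. Maxmin Expected Utility with Non-Unique Prior. Journal of Mathematical Economics 18, 141--153.

\bibitem{HJ} Hu, M., Ji, S., 2016. Stochastic Maximum Principle for Stochastic Recursive Optimal Control Problem under Volatility Ambiguity. SIAM Journal on Control and Optimization 54, 918--945.

\bibitem{HJPS} Hu, M., Ji, S., Peng, S., Song, Y., 2014. Comparison Theorem, Feynman--Kac Formula and Girsanov Transformation for BSDEs Driven by G-Brownian Motion. Stochastic Processes and Their Applications 124, 1170--1195. Numbering as in ArXiv:1212.5403.

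\bibitem{HWZ} Hu, M., Wang, F., Zheng, G., 2016. Quasi-Continuous Random Variables and Processes under the G-Expectation Framework. Stochastic Processes and Their Applications 126, 2367--2387.

\bibitem{HIM} Hu, Y., Imkeller, P., M\"uller, M., 2005. Utility Maximization in Incomplete Markets. Annals of Applied Probability 15, 1691--1712.

\bibitem{Ka} Kazamaki, N., 1994. Continuous Exponential Martingales and BMO. Lecture Notes in Mathematics 1579, Springer.

\bibitem{KW} Kim, J., Wong, H. Y., 2026. Robust Stochastic Optimization in Diffusion Markets. ArXiv:2612.16151.

\bibitem{KM} Kwon, J., Mertikopoulos, P., 2017. A Continuous-Time Approach to Online Optimization. Journal of Dynamics and Games 4, 125--148.

\bibitem{LH} Li, X., Hu, M., 2026. Necessary and Sufficient Conditions for Optimal Control of Coupled Forward-Backward Stochastic Control Systems Driven by G-Brownian Motion. ArXiv:2610.29494.

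\bibitem{MPZ} Matoussi, A., Possama\"i, D., Zhou, C., 2015. Robust Utility Maximization in Nondominated Models with 2BSDE: The Uncertain Volatility Model. Mathematical Finance 25, 258--287.

\bibitem{NN} Neufeld, A., Nutz, M., 2018. Robust Utility Maximization with L\'evy Processes. Mathematical Finance 28, 82--105.

\bibitem{Pe19} Peng, S., 2019. Nonlinear Expectations and Stochastic Calculus under Uncertainty. Springer.

\bibitem{STZ} Soner, H. M., Touzi, N., Zhang, J., 2011. Martingale Representation Theorem for the G-Expectation. Stochastic Processes and Their Applications 121, 265--287.

\bibitem{So11} Song, Y., 2011. Some Properties on G-Evaluation and Its Applications to G-Martingale Decomposition. Science China Mathematics 54, 287--300.

\bibitem{So12} Song, Y., 2012. Uniqueness of the Representation for G-Martingales with Finite Variation. Electronic Journal of Probability 17 (24), 1--15.

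\end{thebibliography}
\end{document}
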